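\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title[Hypercubes in dense integral polytopes]{For $N\geq3$, dense integral polytopes in $[0,N-1]^n$ contain hypercubes of dimension of order $\sqrt{n\log\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bell, Monahan, Satriano, Situ, and Xie ruled out good families of toric codes by showing that subsets of $\{0,\dots,N-1\}^n$ of fixed positive density contain hypercubes of dimension $(1-o(1))\log_2n$. For the sets that define toric codes, the lattice points of convex polytopes, we improve this exponentially when $N\geq3$. For fixed $N\geq 3$ and fixed density in $(0,1)$, the largest dimension that can be guaranteed has order $\sqrt{n\log\log n}$, and for odd $N$ it is asymptotic to $\sqrt{\frac12(N^2-1)\,n\log\log n}$. We also sharpen the error term for arbitrary sets.
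\end{abstract}

\maketitle

\section{Introduction}

Toric codes, due to Hansen \cite{Han}, are multivariate analogues of Reed--Solomon codes. Given a prime power $q$ and an integral convex polytope $P\subseteq[0,q-2]^n$, the code $C_P$ consists of the evaluations on $(\F_q^\times)^n$ of the polynomials whose exponents lie in $P$. Its \emph{information rate} is $R(P):=|P\cap\Z^n|/(q-1)^n$, and its \emph{relative minimum distance} $d(P)$ is the least proportion of nonzero entries in a nonzero codeword.

Soprunov and Soprunova \cite{SS} asked for a family in which $q$ is fixed, $n\to\infty$, and both quantities stay away from zero. Dolorfino, Horch, Jabbusch, and Martinez \cite{DHJM} observed that a large hypercube in $P$ forces $d(P)$ to be small. Bell, Monahan, Satriano, Situ, and Xie \cite{BMSSX} then showed that positive rate forces a large hypercube, so that no such family exists. These papers measure hypercubes in two ways.

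\begin{definition}[\cite{DHJM,BMSSX}]
For an integral convex polytope $P\subseteq\R^n$, let $M(P)$ be the largest $m$ such that $P$ contains a set $z+\sum_{j=1}^m[0,1]v_j$, where $z\in\Z^n$ and $v_1,\dots,v_m$ are part of a basis of $\Z^n$. For a nonempty finite $S\subseteq\Z^n$, let $M_0(S)$ be the largest $m$ for which there is an injective integer affine map $\{0,1\}^m\to S$.
\end{definition}

Clearly $M(P)\leq M_0(P\cap\Z^n)$. Write $[N]:=\{0,1,\dots,N-1\}$, and let $\delta(S):=|S|/N^n$ be the density of $S\subseteq[N]^n$. Toric codes correspond to $N=q-1$. Logarithms are natural unless a base is shown. The main theorem of Bell et al.\ \cite[Theorem 1.9]{BMSSX} states that, for fixed $N\geq2$ and $c\in(0,1)$,
\begin{equation}\label{eq:old}
f_N(n,c):=\min\{M_0(S)\mid S\subseteq[N]^n,\ \delta(S)\geq c\}=(1+o(1))\log_2n.
\end{equation}

The upper bound in \eqref{eq:old} comes from random sets, whereas the lower bound is applied to convex ones. This leaves open how large a hypercube a dense polytope must contain.

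\begin{definition}
Let $g_N(n,c)$ and $g_N^0(n,c)$ be the minima of $M(P)$ and of $M_0(P\cap\Z^n)$, respectively, over all integral convex polytopes $P\subseteq[0,N-1]^n$ with $\delta(P\cap\Z^n)\geq c$.
\end{definition}

Our main result shows that these quantities are exponentially larger than $f_N$ as soon as $N\geq3$, and determines their growth.

\begin{theorem}\label{thm:main}
Fix $N\geq3$ and $c\in(0,1)$. If $N$ is odd, then
\[
\lim_{n\to\infty}\frac{g_N(n,c)}{\sqrt{n\log\log n}}=\sqrt{\frac{N^2-1}{2}}.
\]
If $N$ is even, then
\[
\sqrt{\frac{N^2-4}{2}}\leq\liminf_{n\to\infty}\frac{g_N(n,c)}{\sqrt{n\log\log n}}\leq\limsup_{n\to\infty}\frac{g_N(n,c)}{\sqrt{n\log\log n}}\leq\sqrt{\frac{N^2-1}{2}}.
\]
The same statements hold for $g_N^0$.
\end{theorem}

\begin{remark}
The hypothesis $N\geq3$ is necessary. Every subset of $\{0,1\}^n$ is the set of lattice points of its convex hull, so $g_2^0=f_2$. The odd case covers all fields of characteristic $2$ with $q\geq4$. For even $N$ our two constants differ by a factor of at most $\sqrt5/2$, and we do not prove that the limit exists.
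\end{remark}

For codes of positive rate, the codewords obtained from hypercubes of logarithmic dimension bound $d(P)$ only by a negative power of $n$. We obtain the following.

\begin{corollary}\label{cor:codes}
Fix a prime power $q\geq4$ and $c\in(0,1)$. For $n$ sufficiently large, every integral convex polytope $P\subseteq[0,q-2]^n$ with $R(P)\geq c$ satisfies
\[
d(P)\leq\exp\big(-\tfrac12\sqrt{n\log\log n}\big).
\]
\end{corollary}

For comparison, we also record a sharper form of \eqref{eq:old} for arbitrary sets.

\begin{theorem}\label{thm:sets}
For fixed $N\geq2$ and $c\in(0,1)$,
\[
\log_2n-O(1)\leq f_N(n,c)\leq\log_2n+\log_2\log\log n+O(1).
\]
\end{theorem}

Theorem \ref{thm:sets} is much easier than Theorem \ref{thm:main}. Its lower bound is the usual proof of Szemer\'edi's cube lemma \cite{Sze}. Its upper bound extends to all $N$ a count of cubes that Karamanlis and Kravaris \cite[Section 5]{KK} used for $N=2$.

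Apart from \cite{BMSSX}, the closest precedent for Theorem \ref{thm:main} that we know is a theorem of Alon and Milman \cite{AM}; see also Talagrand \cite{Tal}. It says that among $n$ unit vectors with bounded Rademacher average in a normed space, one can find order $\sqrt n$ that are equivalent to the standard basis of $\ell_\infty$. This places a coordinate cube inside a bounded dilate of a symmetric body. In our problem no symmetry is assumed, no dilation is allowed, and the vertices must be lattice points. The extra factor $\sqrt{\log\log n}$ is gained by using edges $e_a-e_b$ in place of coordinate edges.

Section \ref{sec:lower} establishes the lower bound. Section \ref{sec:proofs} constructs polytopes with no larger hypercubes and completes the proofs.

\section{Lower bound for the growth rate of $g_N$}\label{sec:lower}

From now on $L:=\log\log n$, so that $e^{O(L)}=n^{o(1)}$. We write $|\cdot|$ for the Euclidean norm and $t_+:=\max(t,0)$.

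In this section we fix $c\in(0,1)$, $\epsilon\in(0,\frac14)$, and a finite set $\mathcal D$ of probability distributions on $[N]$, all having full support, integer mean, and the same variance $\sigma^2>0$. We consider a product measure $\pi=\pi_1\otimes\dots\otimes\pi_n$ with $\pi_i\in\mathcal D$, its mean $\mu\in\Z^n$, and a set $S\subseteq[N]^n$. All asymptotic estimates are uniform in $\pi$ and $S$. We will prove the following.

\begin{proposition}\label{prop:lower}
If $n$ is sufficiently large and $\pi(S)\geq c$, then $\conv(S)$ contains a set
\[
z+\sum_{j=1}^m[0,1](e_{a_j}-e_{b_j})\qquad\text{with}\quad m\geq\sigma\sqrt{6(1-4\epsilon)nL},
\]
where $z\in\Z^n$ and the $2m$ indices $a_j,b_j$ are distinct.
\end{proposition}

The plan is to realize each vertex of the hypercube as the mean of a product measure under which $S$ is almost as likely as it is under $\pi$. Our first lemma explains why this helps. Call a product probability measure $p'$ a \emph{$D$-perturbation} of another one $p$ if there are $\lambda_i\in[0,1]$ with $p_i'\geq(1-\lambda_i)p_i$ and $\sum_i\lambda_i\leq D$. A $D'$-perturbation of a $D$-perturbation is a $(D+D')$-perturbation.

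\begin{lemma}\label{l:increment}
For every $\alpha\in(0,1)$ there is $\eta=\eta(N,c,\alpha)\in(0,c)$ with the following property. Let $p$ be a product probability measure on $[N]^n$ with mean $z\in\Z^n$, such that every nonzero value $p_i(x)$ is at least $\alpha$. If $p(S)\geq c/2$ and $z\notin\conv(S)$, then some $(1+\sqrt n)$-perturbation $p'$ of $p$ satisfies $p'(S)\geq p(S)+\eta$.
\end{lemma}

\begin{proof}
We use the Berry--Esseen theorem \cite[Section XVI.5]{Fel}: if $W$ is a sum of independent centered variables $W_i$ and has variance $1$, then its distribution function is uniformly within $6\sum_i\E|W_i|^3$ of the standard normal one. Put
\[
\kappa:=\frac{c}{104N},\qquad\tau:=\min\Big(\frac{\kappa c}{16},\frac{\sqrt\alpha}{N}\Big),\qquad\eta:=\frac{\alpha\tau^2}{2}.
\]

Delete from $S$ the points of $p$-measure zero, and let $X_i:=x_i-z_i$. By separation there is $y\in\R^n$ with $\sum_iy_iX_i>0$ on $S$. We may take $y_i=0$ whenever $p_i$ is a point mass. Every other $X_i$ has variance at least $\alpha$ and takes integer values of both signs. Relabel so that $|y_1|=\max_i|y_i|>0$. Choose a value of $x_1$ in the support of $p_1$ for which $y_1X_1\leq-|y_1|$, and let $p^*$ be $p$ conditioned on this value.

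Suppose $p^*(S)<p(S)-\eta/\alpha$. The chosen value has probability at least $\alpha$, so conditioning on some other value of $x_1$ gives $S$ measure at least $p(S)+\eta$, and we are done. Hence we may assume
\[
p^*(S)\geq p(S)-\tau^2/2\geq c/4.
\]

Let $W:=\sum_{i\geq2}y_iX_i$. Then $W>|y_1|$ holds $p^*$-almost surely on $S$. In particular $W$ has positive variance, and we rescale $y$ to make this variance $1$. If $|y_1|\geq\kappa$, then $W>\kappa$ almost surely on $S$. If $|y_1|<\kappa$, then Berry--Esseen gives $p^*(0<W\leq\kappa)\leq\kappa+12N\kappa\leq c/8$. In both cases
\[
\E_{p^*}[\one_SW]\geq\kappa c/8\geq2\tau.
\]

Now let $p'$ have density $\prod_{i\geq2}(1+\tau y_iX_i)$ with respect to $p^*$. We have $|\tau y_iX_i|\leq\sqrt\alpha|y_i|$ and $\sum_{i\geq2}\alpha y_i^2\leq1$, so $p'$ is a probability measure and a $(1+\sqrt n)$-perturbation of $p$. By orthogonality, its density differs from $1+\tau W$ by a function of $L^2(p^*)$-norm at most $(e^{\tau^2}-1-\tau^2)^{1/2}\leq\tau^2$. Therefore
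\[
p'(S)\geq p^*(S)+2\tau^2-\tau^2\geq p(S)+\tau^2/2\geq p(S)+\eta.\qedhere
\]
\end{proof}

Next we study how the measure of $S$ changes when the mean is moved. Let $H_i$ be the space of mean-zero functions of $x_i$, with the norm $\|\cdot\|$ of $L^2(\pi_i)$. For $u=(u_i)_i\in H:=\bigoplus_iH_i$, put
\[
\Phi(u):=\E_\pi\Big[\one_S\prod_{i=1}^n(1+u_i)\Big].
\]
If all $u_i\geq-1$, this is the probability of $S$ under $\bigotimes_i(1+u_i)\pi_i$. Let
\[
\ell_i:=\frac{x_i-\mu_i}{\sigma^2}\in H_i,\qquad\ell(w):=(w_i\ell_i)_i\in H\quad(w\in\R^n).
\]
Adding $\ell(w)$ to $u$ moves the mean by $w$. The next lemma says that, within the set
\[
\mathcal B:=\{w\in\R^n\mid |w|^2\leq2(1-2\epsilon)\sigma^2L,\ \|w\|_\infty\leq L/\sqrt n\},
\]
few directions lower the measure of $S$. Its proof is the truncated second moment argument familiar from hypothesis testing.

\begin{lemma}\label{l:directions}
Fix $\eta>0$ and let $r:=\lceil(\log n)^{1-\epsilon}\rceil$. For $n$ sufficiently large, there is $\mathcal W\subseteq\mathcal B$ with $|\mathcal W|<r$ such that
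\[
\Phi(\ell(w))\geq\pi(S)-\eta/4
\]
whenever $w\in\mathcal B$ and $\langle w,w'\rangle\leq1/L$ for all $w'\in\mathcal W$.
\end{lemma}

\begin{proof}
Otherwise we can choose successively $w^1,\dots,w^r\in\mathcal B$ with $\Phi(\ell(w^k))<\pi(S)-\eta/4$ and $\langle w^k,w^l\rangle\leq1/L$ for $k\neq l$. Let $D_k:=\prod_i(1+w_i^k\ell_i)$. Each factor is uniformly $1+o(1)$, and $\E_\pi D_k=1$. For $k\neq l$,
\[
\E_\pi D_kD_l=\prod_i\Big(1+\frac{w_i^kw_i^l}{\sigma^2}\Big)\leq\exp\Big(\frac1{\sigma^2L}\Big)=1+o(1).
\]
Taylor expansion of each factor gives
\[
\E_\pi D_k^{1+\epsilon}\leq\exp\Big((1+o(1))\frac{\epsilon(1+\epsilon)|w^k|^2}{2\sigma^2}\Big)\leq\exp\big(\epsilon(1-\epsilon-2\epsilon^2+o(1))L\big).
\]
Let $D_k':=\min(D_k,r/L)$. Since $\log(r/L)=(1-\epsilon-o(1))L$, we find
\[
\E_\pi(D_k-D_k')\leq(r/L)^{-\epsilon}\,\E_\pi D_k^{1+\epsilon}=o(1).
\]
Thus $D:=\frac1r\sum_kD_k'$ satisfies $\E_\pi D=1-o(1)$. In $\E_\pi D^2$ the diagonal terms contribute at most $1/L$ and the others at most $1+o(1)$. It follows that $\E_\pi(D-1)^2=o(1)$, and so
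\[
\frac1r\sum_k\Phi(\ell(w^k))\geq\E_\pi[\one_SD]=\pi(S)-o(1),
\]
a contradiction.
\end{proof}

The vectors in $\mathcal B$ have tiny entries, while we need to move the mean by integer vectors. We pass from one kind to the other by sampling.

Suppose we are given disjoint \emph{cells} $\Omega_1,\dots,\Omega_K\subseteq\{1,\dots,n\}$, each of size $s:=\lceil n^{9/10}\rceil$, whose union $\Omega$ has size $n_0\geq(1-\epsilon)n$. Let $T:=\lceil n^{1/6}\rceil$, let $m$ be the largest multiple of $TK$ not exceeding $\sigma\sqrt{6(1-3\epsilon)nL}$, and let $\theta:=2m/n_0$. Since $TK=o(\sqrt n)$,
\begin{equation}\label{eq:parameters}
m=(1-o(1))\sigma\sqrt{6(1-3\epsilon)nL},\qquad\theta=O(\sqrt{L/n}).
\end{equation}
Define the zonotope
\[
Z:=\frac{m}{n_0s}\sum_{k=1}^K\ \sum_{a,b\in\Omega_k}[0,1](e_a-e_b).
\]
The constant in Theorem \ref{thm:main} comes from the radius of $Z$, which we bound by the classical comparison of Gini's mean difference with the standard deviation.

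\begin{lemma}\label{l:zonotope}
Every $w\in Z$ is supported on $\Omega$, has sum zero on each cell, and satisfies $\|w\|_\infty\leq m/n_0$ and $|w|^2\leq m^2/(3n_0)$. In particular $Z\subseteq\mathcal B$ for $n$ sufficiently large.
\end{lemma}

\begin{proof}
The first three properties are immediate from the definition. For real numbers $y_1\leq\dots\leq y_s$,
\[
\sum_{a,b=1}^s(y_a-y_b)_+=\sum_{a=1}^s(2a-s-1)y_a,\qquad\sum_{a=1}^s(2a-s-1)^2\leq\frac{s^3}{3}.
\]
Apply this in each cell to any $y\in\R^n$. Cauchy--Schwarz then gives
\[
\langle w,y\rangle\leq\frac{m}{n_0s}\sqrt{\frac{Ks^3}{3}}\,|y|=\frac{m|y|}{\sqrt{3n_0}},
\]
and we take $y=w$. The last assertion follows because $(1-3\epsilon)/(1-\epsilon)\leq1-2\epsilon$.
\end{proof}

Divide $\{1,\dots,m\}$ into $T$ \emph{batches} of equal size. Within each batch, assign $m/(TK)$ indices to each cell. For every $j$, draw $a_j$ and $b_j$ uniformly from the cell assigned to $j$, with all $2m$ draws independent. Each $i\in\Omega$ is then drawn $\theta/T$ times per batch on average.

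The following lemma is in the spirit of the sampling theorems for dense optimization problems \cite{AFKK}. Symmetrization was applied to such questions by Rudelson and Vershynin \cite{RV}.

\begin{lemma}\label{l:sampling}
Let $\phi_i\in H_i$ be non-random with $\|\phi_i\|=O(1)$, let $\phi:=\sum_{i\in\Omega}\phi_i$, and let
\[
Y:=\Big\{-\theta\phi+\sum_{j=1}^m\big(\phi_{a_j}+\phi_{b_j}+t_j(\ell_{a_j}-\ell_{b_j})\big)\ \Big|\ t\in\{0,1\}^m\Big\}\subseteq H.
\]
Then
\[
\E\Big(\min_{\ell(Z)}\Phi-\min_Y\Phi\Big)_+\leq n^{-1/6+o(1)}.
\]
\end{lemma}

\begin{proof}
We use two standard inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}. Let $X_j$ be independent random variables, let $\tau_j$ be uniform signs independent of each other and of the $X_j$, and let $G$ range over a bounded family of real functions. Then
\begin{align}
\E\sup_G\Big|\sum_j\big(G(X_j)-\E G(X_j)\big)\Big|&\leq2\,\E\sup_G\Big|\sum_j\tau_jG(X_j)\Big|,\label{eq:sym}\\
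\E\sup_G\Big|\sum_j\tau_j\min(0,G(X_j))\Big|&\leq2\,\E\sup_G\Big|\sum_j\tau_jG(X_j)\Big|.\label{eq:con}
\end{align}

The space $L^2(\pi)$ is the orthogonal sum of the spaces $H_U:=\bigotimes_{i\in U}H_i$ over $U\subseteq\{1,\dots,n\}$. Write $\one_S=\sum_UF_U$ accordingly, and put $\gamma_U:=\|F_U\|$. With the notation $u^U:=\prod_{i\in U}u_i$, we have
\[
\Phi(u)=\sum_U\langle F_U,u^U\rangle,\qquad\sum_U\gamma_U^2\leq1.
\]

Write $Y=Y_1+\dots+Y_T$, where $Y_k$ is defined like $Y$ using only the $k$-th batch and with $\theta/T$ in place of $\theta$. Let $A:=\ell(Z)/T$ and
\[
Q_k:=Y_1+\dots+Y_{k-1}+(T-k)A.
\]
As $A$ is convex, $Q_1+A=\ell(Z)$ and $Q_k+Y_k=Q_{k+1}+A$ for $k<T$. Also $Q_T+Y_T=Y$. By telescoping and \eqref{eq:parameters}, it suffices to prove that for each $k$,
\begin{equation}\label{eq:step}
\E\Big|\min_{Q_k+A}\Phi-\min_{Q_k+Y_k}\Phi\Big|\leq n^{o(1)}\big(T^{-2}+\sqrt{\theta/T}\big).
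\end{equation}

Fix $k$ and a constant $C\geq\max_i(\|\ell_i\|+\|\phi_i\|)$. Let $\nu_i$ be the number of times $i$ is drawn before batch $k$, and $\nu_i'$ the number of times it is drawn in batch $k$. For all $u\in Q_k$ and $h\in Y_k\cup A$,
\[
\|u_i\|\leq\rho_i:=C(\nu_i+\theta),\qquad\|h_i\|\leq\tilde\rho_i:=C(\nu_i'+\theta/T).
\]
The draws are independent and a single draw cannot take two values. Expanding the product therefore gives $\E\prod_{i\in U}\nu_i\leq\prod_{i\in U}\E\nu_i$, and likewise for $\nu'$. With $\beta:=2C\theta$, we obtain
\[
\E\rho^U\leq\beta^{|U|},\qquad\E\tilde\rho^{\,U}\leq(\beta/T)^{|U|}.
\]
Note that $\rho$ is independent of batch $k$ and that $\beta^2n=O(L)$.

We first linearize. Let $\Phi'(u)$ be the derivative of the polynomial $\Phi$ at $u$. For $u$ and $h$ as above,
\[
|\Phi(u+h)-\Phi(u)-\Phi'(u)h|\leq\Lambda:=\sum_U\gamma_U\sum_{V\subseteq U,\ |V|\geq2}\tilde\rho^{\,V}\rho^{U\setminus V}.
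\]
By Cauchy--Schwarz,
\[
\E\Lambda\leq T^{-2}\sum_U\gamma_U(2\beta)^{|U|}\leq T^{-2}(1+4\beta^2)^{n/2}=T^{-2}n^{o(1)}.
\]
The two minima in \eqref{eq:step} differ by at most $2\Lambda+\Delta$, where
\[
\Delta:=\sup_{u\in Q_k}\Big|\min_{h\in Y_k}\Phi'(u)h-\min_{h\in A}\Phi'(u)h\Big|.
\]

It remains to bound $\E\Delta$. Let $j$ range over batch $k$, and put $\xi_j:=\phi_{a_j}+\phi_{b_j}$ and $\xi_j':=\ell_{a_j}-\ell_{b_j}$. Since $\sum_j\E\xi_j=(\theta/T)\phi$, for each fixed $u$ we have
\begin{align*}
\min_{h\in Y_k}\Phi'(u)h&=\sum_j\Phi'(u)(\xi_j-\E\xi_j)+\sum_j\min(0,\Phi'(u)\xi_j'),\\
\min_{h\in A}\Phi'(u)h&=\sum_j\E\min(0,\Phi'(u)\xi_j').
\end{align*}
The second identity follows from the definition of $Z$. Condition on the earlier batches, which determine $Q_k$, and apply \eqref{eq:sym} and \eqref{eq:con} with $X_j=(a_j,b_j)$. This gives
\[
\E\Delta\leq2\,\E\sup_{u\in Q_k}\Big|\Phi'(u)\sum_j\tau_j\xi_j\Big|+4\,\E\sup_{u\in Q_k}\Big|\Phi'(u)\sum_j\tau_j\xi_j'\Big|.
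\]

Let $\zeta$ be either $\sum_j\tau_j\xi_j$ or $\sum_j\tau_j\xi_j'$. We can write
\[
\Phi'(u)\zeta=\sum_V\langle\Gamma_V(\zeta),u^V\rangle,\qquad\Gamma_V(h):=\sum_{i\notin V}\E_{x_i}[F_{V\cup\{i\}}h_i]\in H_V.
\]
The map $\Gamma_V$ is linear, and its $i$-th summand has norm at most $\gamma_{V\cup\{i\}}\|h_i\|$. The signs $\tau_j$ are orthogonal, and each $i$ is drawn at most $\theta/T$ times on average, so
\[
\E\|\Gamma_V(\zeta)\|^2\leq\frac{2C^2\theta}{T}\sum_{i\notin V}\gamma_{V\cup\{i\}}^2.
\]
Since $\zeta$ is independent of $\rho$, Cauchy--Schwarz now yields
\begin{align*}
\E\sup_{u\in Q_k}|\Phi'(u)\zeta|
&\leq C\sqrt{2\theta/T}\sum_V\beta^{|V|}\Big(\sum_{i\notin V}\gamma_{V\cup\{i\}}^2\Big)^{1/2}\\
&\leq C\sqrt{2\theta/T}\,(1+2\beta^2)^{n/2}\Big(\sum_U|U|2^{1-|U|}\gamma_U^2\Big)^{1/2}.
\end{align*}
The last sum is at most $1$. Hence $\E\Delta\leq n^{o(1)}\sqrt{\theta/T}$, which proves \eqref{eq:step}.
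\end{proof}

We now have all the ingredients for the lower bound.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We begin with a standard density increment. Choose a set $J$ of coordinates and $y\in[N]^J$ maximizing $\exp(-|J|n^{-3/4})\,\pi(S\mid x_J=y)$. Comparison with $J=\varnothing$ shows that $|J|\leq n^{3/4}\log(1/c)$ and $\pi(S\mid x_J=y)\geq c$. Replace $S$ by its fiber over $y$, and $n$ by $n-|J|$. As $|J|=o(n)$, it suffices to find a hypercube whose dimension $m$ is as in \eqref{eq:parameters}, under the additional assumption
\[
\pi(S\mid x_J=y)\leq\exp(|J|n^{-3/4})\,\pi(S)\qquad\text{for all $J$ and $y$}.
\]
A perturbation $p'$ of $\pi$ with weights $\lambda_i$ is a mixture of the measures $\pi(\,\cdot\mid x_J=y)$, in which each $i$ belongs to $J$ independently with probability $\lambda_i$. Consequently
\begin{equation}\label{eq:no-increment}
p'(S)\leq\pi(S)\prod_i(1+2\lambda_in^{-3/4})\leq\pi(S)+o(1)
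\end{equation}
for every $n^{2/3}$-perturbation $p'$ of $\pi$.

Next we construct distributions whose means can be moved by a whole unit. Since $\pi_i$ has full support and integer mean, $\mu_i\pm1\in[N]$. Write $X:=x-\mu_i$, let $\one_x$ be the point mass at $x$, and put
\[
\omega_i:=\frac1{\sigma^2}\sum_{x\neq\mu_i}\pi_i(x)\,|X|\,\big(\one_x+(|X|-1)\one_{\mu_i-\operatorname{sgn}X}\big).
\]
This is a nonnegative measure of mass $\sigma^{-2}\E X^2=1$, and its first moment about $\mu_i$ is $\sigma^{-2}\E X=0$. Moreover $\omega_i\geq|\ell_i|\pi_i$. Hence, for $t\in\{-1,0,1\}$, the measure $\omega_i+t\ell_i\pi_i$ is a probability distribution with mean $\mu_i+t$.

These distributions and the $\pi_i$ come from a finite list determined by $\mathcal D$. Let $2\alpha$ be the smallest nonzero probability occurring in this list, and let $\eta$ be given by Lemma \ref{l:increment}. Set
\[
\phi_i:=\frac{\omega_i/\pi_i-1}{1-\theta}\in H_i,
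\]
where $\theta$ is determined by the cells, which we now choose.

Let $\mathcal W$ be given by Lemma \ref{l:directions}. Partition $[-L/\sqrt n,L/\sqrt n]$ into at most $3L^3$ intervals of length at most $L^{-2}n^{-1/2}$. Classify each coordinate $i$ according to the intervals containing the numbers $w_i'$ for $w'\in\mathcal W$. There are at most $(3L^3)^r=n^{o(1)}$ classes. Cutting each class into cells of size $s$ leaves only $n^{9/10+o(1)}$ coordinates unused, so $n_0\geq(1-\epsilon)n$. For $w\in Z$ and $w'\in\mathcal W$, Lemma \ref{l:zonotope} gives $w\in\mathcal B$ and
\[
|\langle w,w'\rangle|\leq\|w\|_1L^{-2}n^{-1/2}\leq mL^{-2}n^{-1/2}\leq1/L.
\]
Therefore $\min_{\ell(Z)}\Phi\geq\pi(S)-\eta/4$.

By Lemma \ref{l:sampling} and Markov's inequality, the bound
\begin{equation}\label{eq:all-vertices}
\min_Y\Phi\geq\pi(S)-\eta/2
\end{equation}
fails with probability at most $n^{-1/6+o(1)}$. Each cell receives $\theta s$ draws, so all $2m$ draws are distinct with probability at least $(1-\theta)^{2m}=e^{-O(L)}=n^{-o(1)}$. We may thus fix distinct $a_j,b_j$ for which \eqref{eq:all-vertices} holds.

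Let $t\in\{0,1\}^m$, let $u\in Y$ be the corresponding point, and put $p_i:=(1+u_i)\pi_i$. Explicitly,
\[
p_i=\begin{cases}
\omega_i+t_j\ell_i\pi_i&\text{if }i=a_j,\\
\omega_i-t_j\ell_i\pi_i&\text{if }i=b_j,\\
(\pi_i-\theta\omega_i)/(1-\theta)&\text{if $i\in\Omega$ was not drawn},\\
\pi_i&\text{if }i\notin\Omega.
\end{cases}
\]
For large $n$, the product $p:=\bigotimes_ip_i$ is a probability measure with mean
\[
z_t:=\mu+\sum_jt_j(e_{a_j}-e_{b_j}),
\]
and all nonzero values $p_i(x)$ are at least $\alpha$. It is an $O(m)$-perturbation of $\pi$, with $\lambda_i=1$ on the drawn coordinates and $\lambda_i=O(\theta)$ elsewhere. By \eqref{eq:all-vertices}, $p(S)\geq\pi(S)-\eta/2\geq c/2$.

If $z_t\notin\conv(S)$, then Lemma \ref{l:increment} produces an $O(m)$-perturbation $p'$ of $\pi$ with $p'(S)\geq\pi(S)+\eta/2$, contradicting \eqref{eq:no-increment}. So $\conv(S)$ contains every $z_t$, and hence the hypercube that they span.
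\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

The uniform distribution on $[N]$ has mean $\bar\mu:=(N-1)/2$ and variance $\sigma_N^2:=(N^2-1)/12$. For the upper bound we intersect the box with random slabs at three scales, each of which controls edges with a certain range of support sizes.

\begin{proposition}\label{prop:upper}
Fix $N\geq2$ and $\epsilon\in(0,1)$. There are integral convex polytopes $P_n\subseteq[0,N-1]^n$ with $\delta(P_n\cap\Z^n)\to1$ and
\[
M_0(P_n\cap\Z^n)\leq\Big(\frac{1+\epsilon}{1-\epsilon}+o(1)\Big)\sigma_N\sqrt{6nL}.
\]
\end{proposition}

\begin{proof}
Let $\xi$ be uniform on $[-1,1]^n$, and put $\psi(v):=\E|\langle\xi,v\rangle|$. We have $\E\langle\xi,v\rangle^4\leq3(\E\langle\xi,v\rangle^2)^2$, so H\"older's inequality gives
\begin{equation}\label{eq:long}
\psi(v)^2\geq\tfrac13\E\langle\xi,v\rangle^2=|v|^2/9.
\end{equation}
The function $\psi$ is convex and even in each coordinate, hence nondecreasing in each $|v_i|$. Thus, if $v\in\Z^n$ has at least two nonzero entries, then
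\begin{equation}\label{eq:short}
\psi(v)\geq\E|\xi_1+\xi_2|=2/3.
\end{equation}

Let $s_1:=\lceil L\rceil$, $s_2:=\lceil\log n\rceil$, and $s_3:=n$. For $l=1,2,3$ put
\[
k_l:=\lceil18\epsilon^{-2}s_l\log n\rceil,\qquad h_l:=(1+\epsilon)\sigma_N\sqrt{\tfrac23n\log k_l},
\]
and let $\Xi_l$ consist of $k_l$ independent copies of $\xi$. With $\one:=(1,\dots,1)$, let $P_n$ be the convex hull of the points $x\in[N]^n$ that satisfy
\[
|\langle\one,x-\bar\mu\one\rangle|\leq\sqrt n\,L^{1/4}\qquad\text{and}\qquad|\langle\xi,x-\bar\mu\one\rangle|\leq h_l\quad(\xi\in\Xi_l,\ l=1,2,3).
\]

A uniformly random $x$ violates the first condition with probability $o(1)$, by Chebyshev's inequality. When $x$ and $\xi$ are both random, $\langle\xi,x-\bar\mu\one\rangle$ is a sum of independent centered variables bounded by $N$, with total variance $n\sigma_N^2/3$. For large $n$, Bernstein's inequality gives
\[
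\Pr\big(|\langle\xi,x-\bar\mu\one\rangle|>h_l\big)\leq2\exp\Big(-\frac{h_l^2}{\frac23n\sigma_N^2+\frac23Nh_l}\Big)\leq2k_l^{-1-\epsilon}.
\]
The expected proportion of points removed is therefore $o(1)$, and so $\delta(P_n\cap\Z^n)=1-o(1)$ with probability $1-o(1)$.

We claim that, also with probability $1-o(1)$,
\begin{equation}\label{eq:average}
\frac1{k_l}\sum_{\xi\in\Xi_l}|\langle\xi,v\rangle|\geq(1-\epsilon)\psi(v)
\end{equation}
for each $l$ and each nonzero $v\in\{1-N,\dots,N-1\}^n$ with at most $s_l$ nonzero entries. Indeed, $W:=|\langle\xi,v\rangle|/\psi(v)$ is nonnegative with $\E W=1$, and $\E W^2\leq3$ by \eqref{eq:long}. Hence $\E e^{-\epsilon W/3}\leq\exp(-\epsilon/3+\epsilon^2/6)$. By Markov's inequality, \eqref{eq:average} fails for a given $v$ with probability at most $e^{-\epsilon^2k_l/6}\leq n^{-3s_l}$. There are at most $(2Nn)^{s_l}$ such vectors $v$, which proves the claim. Fix the $\Xi_l$ so that both the density estimate and the claim hold.

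Let $v_1,\dots,v_m$ be the edge vectors of an injective integer affine map $\{0,1\}^m\to P_n\cap\Z^n$. They are nonzero and lie in $\{1-N,\dots,N-1\}^n$. On the image of this map, the maximum and minimum of $\langle\xi,\cdot\rangle$ differ by $\sum_j|\langle\xi,v_j\rangle|$. Therefore
\[
\sum_j|\langle\one,v_j\rangle|\leq2\sqrt n\,L^{1/4},\qquad\sum_j|\langle\xi,v_j\rangle|\leq2h_l\quad(\xi\in\Xi_l).
\]
By the first inequality, at most $2\sqrt n\,L^{1/4}$ edges have support of size $1$. Average the second over $\Xi_l$ and use \eqref{eq:average}. By \eqref{eq:short}, and since $\log k_1=(1+o(1))L$, the number of edges with support size in $[2,s_1]$ is at most
\[
\frac{3h_1}{1-\epsilon}=\Big(\frac{1+\epsilon}{1-\epsilon}+o(1)\Big)\sigma_N\sqrt{6nL}.
\]
For $l=2,3$ we have $\log k_l=O(s_{l-1})$. By \eqref{eq:long}, the number of edges with support size in $(s_{l-1},s_l]$ is then $O(h_l/\sqrt{s_{l-1}})=O(\sqrt n)$. Adding the four counts gives the result.
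\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $g_N\leq g_N^0$ and $6\sigma_N^2=(N^2-1)/2$. Letting $\epsilon\to0$ in Proposition \ref{prop:upper} gives all the upper bounds.

For the lower bounds, let $S:=P\cap\Z^n$ have density at least $c$. The edges $e_{a_j}-e_{b_j}$ in Proposition \ref{prop:lower}, together with the $e_i$ for $i\notin\{a_1,\dots,a_m\}$, form a basis of $\Z^n$. That proposition therefore bounds $M(P)$ from below. If $N$ is odd, the uniform distribution has integer mean, so we apply it with $\sigma=\sigma_N$ and let $\epsilon\to0$.

If $N\geq4$ is even, let $\mathcal D$ consist of the two distributions
\[
\pi^\pm(x):=\frac1N\Big(1\pm\frac{x-\bar\mu}{2\sigma_N^2}\Big).
\]
They have full support because $|x-\bar\mu|/(2\sigma_N^2)\leq3/(N+1)<1$. Their means $\bar\mu\pm\frac12$ are integers, and both have variance $\sigma_N^2-\frac14=(N^2-4)/12$. The uniform measure on $[N]^n$ is the average of the $2^n$ products of these distributions, so some such product $\pi$ satisfies $\pi(S)\geq c$. Proposition \ref{prop:lower} now applies with $6\sigma^2=(N^2-4)/2$, and we again let $\epsilon\to0$.
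\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:codes}]
Let $N=q-1\geq3$, so that $\sqrt{(N^2-4)/2}>N/2$. For large $n$, the preceding proof shows that $P$ contains a hypercube as in Proposition \ref{prop:lower} with $m\geq\frac N2\sqrt{nL}$. The polynomial
\[
x^z\prod_{j=1}^m\big(x_{a_j}x_{b_j}^{-1}-1\big)
\]
has all its exponents in $P$. Since the indices are distinct, it is nonzero on exactly a proportion $(1-1/N)^m$ of $(\F_q^\times)^n$. Hence $d(P)\leq e^{-m/N}\leq\exp(-\frac12\sqrt{nL})$.
\end{proof}

We finish with arbitrary sets.

\begin{proof}[Proof of Theorem \ref{thm:sets}]
Let $S\subseteq[N]^n$, and let $r<n$ satisfy $N^r\geq2/\delta(S)$. For $a\in[N]^r$ put $S_a:=\{x\mid(a,x)\in S\}$. By Cauchy--Schwarz, the average of $\delta(S_a\cap S_b)$ over all pairs $(a,b)$ is at least $\delta(S)^2$. The pairs with $a=b$ contribute $N^{-r}\delta(S)\leq\delta(S)^2/2$. So some $a\neq b$ satisfy $\delta(S_a\cap S_b)\geq\delta(S)^2/2$. As in \cite[Lemma 2.3]{BMSSX}, the inclusion $\{a,b\}\times(S_a\cap S_b)\subseteq S$ gives $M_0(S)\geq M_0(S_a\cap S_b)+1$.

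Start from density at least $c$ and iterate. After $j$ steps the density is at least $2(c/2)^{2^j}$, so the next step can be made with $r=\lceil2^j\log_N(2/c)\rceil$. We can therefore make $m$ steps whenever $2^m\log_N(2/c)+m<n$. This proves the lower bound.

For the upper bound, consider one coordinate of an integer affine map $\{0,1\}^m\to[N]^n$. Its constant term lies in $[N]$, and the absolute values of its other coefficients sum to at most $N-1$. Its linear part is thus a sum of $N-1$ vectors from $\{0,\pm e_1,\dots,\pm e_m\}$. Hence there are at most $(N(2m+1)^{N-1})^n$ such maps.

Put each point of $[N]^n$ into $S$ independently with probability $(1+c)/2$, and let $m:=\lceil\log_2(CnL)\rceil$ for a constant $C$. Since $\log m=(1+o(1))L$, the expected number of injective integer affine maps $\{0,1\}^m\to S$ is at most
\[
\exp\Big((N-1+o(1))nL-CnL\log\frac2{1+c}\Big).
\]
This tends to $0$ if $C$ is large enough in terms of $N$ and $c$. Also $\delta(S)\geq c$ with probability $1-o(1)$. Hence $f_N(n,c)<m$ for large $n$.
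\end{proof}

\end{document}
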